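\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\leaves}[1]{\{-1,1\}^{#1}}

\begin{document}

\title{A Dimension-Free Hitting Bound and the Universality of Enriched Continuous Random Energy Models in the Weak Correlation Regime}
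\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alban, Ho and Ko enriched the continuous random energy model by a Gaussian field on a Ruelle cascade. They showed that the limiting free energy is the same for all covariance functions $A(x)\le x$ with a finite left derivative at $1$. We extend this universality to every enrichment built from i.i.d.\ centered random fields whose coordinates have a bounded exponential moment of order one. For every covariance function $A(x)\le x$, the free energy is within $O(\ln N/N)$ of that of the model with independent leaves, uniformly in the enrichment. Examples show that the order of the error, the order of the moment and the condition on $A$ are all optimal.

The proof rests on a lower bound for the binary tree of depth $N$ with i.i.d.\ labels in an arbitrary probability space. If a set of label sequences is invariant under cyclic shifts and contains $m$ branches on average, then it contains a branch with probability at least $\ln(1+m)/(\e N)$. This is sharp up to an absolute constant for all $m$ and $N$. Among such sets of measure $p^{N+o(N)}$ with $1/2<p<1$, Bernoulli percolation is asymptotically the hardest to hit.
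\end{abstract}

\section{Introduction}

The continuous random energy model (CREM) of Bovier and Kurkova \cite{BK} is a Gaussian field on the leaves of a binary tree. Its correlations are a function $A$ of the relative depth of the last common ancestor. It descends from Derrida's random energy model (REM) \cite{Derrida}, in which the leaves are independent. In the weak correlation regime, where $A$ lies below the identity, the two models have the same limiting free energy.

The Hamilton--Jacobi approach to spin glasses \cite{DM} studies a model by coupling its spins to an auxiliary system, called an enrichment. Alban, Ho and Ko \cite{AHK} did this for the CREM, with a Gaussian field on a Ruelle cascade as the auxiliary system. They found that, under a regularity assumption, the limiting free energy in the weak correlation regime still does not depend on $A$. Their proof uses Gaussian integration by parts, the recursive structure of the cascade, and Biggins' shape theorem in a fixed dimension.

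We ask how much of this structure the conclusion requires. It turns out that one exponential moment is enough. The enrichment may be non-Gaussian, may have no hierarchical structure, and may vary with the depth $N$ of the tree. As long as this moment stays bounded, the enriched CREM in the weak correlation regime has the free energy of a model with independent leaves, up to $O(\ln N/N)$. We also give examples showing that neither the error term nor the two hypotheses can be improved.

The difficulty is that a general enrichment turns the CREM into a branching random walk in infinite dimension, for which no large deviation principle need hold. We replace the shape theorem by a sharp lower bound on the probability that some branch of a randomly labeled tree falls in a given set. The only assumption is that the set is invariant under cyclic shifts.

\subsection{Notation and Definitions}

A \emph{covariance function} is a nondecreasing, right-continuous map $A\colon[0,1]\to[0,1]$ with $A(0)=0$ and $A(1)=1$. We write $\id(x)=x$. The vertices of the binary tree at depth $k$ are the elements of $\leaves{k}$. For a leaf $\sigma\in\leaves N$, its ancestor at depth $i$ is $\sigma|_i=(\sigma_1,\dots,\sigma_i)$, and $\sigma\wedge\tilde\sigma$ is the largest $i$ with $\sigma|_i=\tilde\sigma|_i$. The CREM is the centered Gaussian field $H_N^A$ with
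\begin{equation}
\E\big[H_N^A(\sigma)H_N^A(\tilde\sigma)\big]=NA\Big(\frac{\sigma\wedge\tilde\sigma}{N}\Big),\qquad \sigma,\tilde\sigma\in\leaves N.
\end{equation}

\begin{definition}
An \emph{enrichment} $\EE=(I,v,\xi)$ consists of a finite or countable set $I$, a probability vector $v=(v_\alpha)_{\alpha\in I}$, and a real random field $\xi=(\xi(\alpha))_{\alpha\in I}$ such that
\begin{equation}\label{eq:Lambda}
\E[\xi(\alpha)]=0\quad\text{for all }\alpha\in I,
\qquad
\Lambda=\Lambda(\EE)\coloneqq\sup_{\alpha\in I}\ \ln\E\big[\e^{\xi(\alpha)}\big]<\infty .
\end{equation}
\end{definition}

Attach an independent copy $\xi_\tau$ of $\xi$ to each non-root vertex $\tau$, independently of $H_N^A$. For $t\ge0$, the weight of a leaf and the partition function are
\begin{equation}
W(\sigma)\coloneqq\sum_{\alpha\in I}v_\alpha\exp\Big(\sqrt{2t}\,H_N^A(\sigma)+\sum_{i=1}^N\xi_{\sigma|_i}(\alpha)\Big),
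\qquad
Z_N^A\coloneqq\sum_{\sigma\in\leaves N}W(\sigma).
\end{equation}
The law of $W(\sigma)$ depends on neither $\sigma$ nor $A$. Let $Z_N^{\ind}$ be a sum of $2^N$ independent variables with this law. The corresponding free energies are
\begin{equation}
F_N^A(t,\EE)\coloneqq t+\Lambda-\frac1N\E\big[\ln Z_N^A\big],
\qquad
F_N^{\ind}(t,\EE)\coloneqq t+\Lambda-\frac1N\E\big[\ln Z_N^{\ind}\big].
\end{equation}
We also allow $v$ to be random and independent of everything else. The summands of $Z_N^{\ind}$ then share $v$ and are independent given $v$.

Our main result compares the two free energies.

\begin{theorem}\label{thm:main}
Let $A$ be a covariance function with $A\le\id$. For every enrichment $\EE$, every $t\ge0$ and every $N\ge2$,
\begin{equation}\label{eq:main}
0\le F_N^A(t,\EE)-F_N^{\ind}(t,\EE)\le\Big(1+\frac{t+\Lambda}{\ln2}\Big)\frac{\ln(11N\ln N)}{N-1}.
\end{equation}
\end{theorem}

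The next proposition marks the limits of such a statement.

\begin{proposition}\label{prop:sharp}
Write $\Delta_N^A(t,\EE)=F_N^A(t,\EE)-F_N^{\ind}(t,\EE)$.
\begin{enumerate}
\item[(i)] There are enrichments $\EE_N$ with $|I|=1$ and $\Lambda(\EE_N)\to0$ such that, for every $A$,
\[
\Delta_N^A(0,\EE_N)=(1+o(1))\frac{\ln N}{N}.
\]
Along this sequence, the upper bound in \eqref{eq:main} is asymptotically attained.
\item[(ii)] For every $\beta\in(0,1)$, there are enrichments $\EE_N$ with $|I|=1$ and $\E[\e^{\beta|\xi|}]\to1$ such that, for every $A$,
\[
\liminf_{N\to\infty}\Delta_N^A(0,\EE_N)\ge(\beta^{-1}-1)\ln2 .
\]
\item[(iii)] If $A(x)>x$ for some $x$, then there is $c_A>0$ such that, for every $t\geq 0$ and all enrichments $\EE_N$ with $\Lambda(\EE_N)\le\Lambda_0$,
\[
\liminf_{N\to\infty}\Delta_N^A(t,\EE_N)\ge c_A\sqrt t-\ln2-\Lambda_0 .
\]
\end{enumerate}
\end{proposition}

\begin{remark}
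The bound \eqref{eq:main} depends on $\EE$ only through $\Lambda$. If $\xi$ is Gaussian with covariance $2Q(\alpha,\tilde\alpha)$, then $\Lambda=\sup_\alpha Q(\alpha,\alpha)$. Hence the cascade of \cite{AHK} may be replaced by any countable random overlap structure in the sense of \cite{ASS}. For a non-Gaussian example, let $v$ be the Gibbs measure of any spin glass on $I=\leaves N$, and let $\xi(\alpha)$ be the centered indicator that $\alpha$ satisfies a random $k$-SAT clause. For enrichments that vary with $N$, the theorem does not assert that either free energy converges.
\end{remark}

When $v$ is a cascade, the limit can be computed. Fix $M\in\N$ and $0=\zeta_0<\zeta_1<\dots<\zeta_{M+1}=1$. Let $I=\N^M$, and let $v$ be the weights of the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_M$, constructed as in \cite[Section~1.1]{AHK}. Let $X_M\colon[0,1]^{M+1}\to\R$ be measurable, and set
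\begin{equation}\label{eq:cascadefield}
\xi(\alpha)=X_M(\omega_\varnothing,\omega_{\alpha|_1},\dots,\omega_{\alpha|_M}),
\end{equation}
where the $\omega$'s are i.i.d.\ uniform variables on the vertices of the cascade. We regard functions on a cube as random variables under Lebesgue measure. For $k=M,\dots,1$, put
\[
X_{k-1}(y_0,\dots,y_{k-1})\coloneqq\frac1{\zeta_k}\ln\int_0^1\e^{\zeta_kX_k(y_0,\dots,y_k)}\,\dd y_k .
\]
Define $P\colon(0,1]\to\R$ by
\begin{equation}
P(z)\coloneqq\frac{\ln2+\ln\E[\e^{zX_k}]}{z}\qquad\text{for }z\in[\zeta_k,\zeta_{k+1}],\quad k=0,\dots,M.
\end{equation}
The two expressions for $P(\zeta_k)$ agree.

\begin{corollary}\label{cor:cascade}
Suppose that $\E[X_M]=0$ and $\E[\e^{\beta|X_M|}]<\infty$ for all $\beta>0$, and let $\EE$ be the enrichment given by \eqref{eq:cascadefield}. For every covariance function $A\le\id$ and every $t\ge0$,
\begin{equation}\label{eq:cascade}
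\lim_{N\to\infty}F_N^A(t,\EE)=\Lambda+\sup_{z\in(0,1]}\big\{(1-z)t-P(z)\big\}.
\end{equation}
\end{corollary}

\begin{remark}
Let $\q=\sum_{k=0}^Mq_k\mathbf 1_{[\zeta_k,\zeta_{k+1})}$ with $0=q_{-1}\le q_0\le\dots\le q_M$. The model of \cite{AHK} is obtained when $X_M$ is a sum of independent centered Gaussians, the $k$th being a function of $y_k$ with variance $2(q_k-q_{k-1})$. Then $\Lambda=q_M$ and $P(z)=\frac{\ln 2}{z}+q_M-\int_z^1\q$. With $\lambda=1-z$, the right-hand side of \eqref{eq:cascade} becomes
\begin{equation}\label{eq:AHK}
\sup_{\lambda\in[0,1)}\Big\{\lambda t+\int_{1-\lambda}^1\q(u)\,\dd u-\frac{\ln2}{1-\lambda}\Big\}.
\end{equation}
This is the formula of \cite[Theorem~1.3]{AHK}, now without the hypothesis on the left derivative of $A$. It extends to integrable paths $\q$ by the Lipschitz estimate in \cite[Proposition~1.2]{AHK}.
\end{remark}

\subsection{Previous Works}

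The closest earlier work is \cite{AHK}. There, \eqref{eq:AHK} is obtained by solving a Hamilton--Jacobi equation, and the initial condition is computed from Biggins' shape theorem \cite{Biggins} in dimension at most $M+1$. Two other cases of the leading-order statement in Theorem~\ref{thm:main} are classical. The case $\xi=0$ is contained in \cite{BK}. The case of $t=0$, $|I|=1$ and a fixed law of $\xi$ is the directed polymer on a tree \cite{DS,BPP}. Proposition~\ref{prop:sharp}(iii) also reflects the formula of \cite{BK}, and we include it for completeness. Since \cite{AHK} appeared, the free energy of non-convex multi-species and vector spin glasses has been identified \cite{CIM,BCHIM}. Those results concern Gaussian models with product reference measures and cascade enrichments.

For a fixed step distribution in a fixed dimension, the extremes of a branching random walk are known very precisely. See \cite{ABR,HS} for the line and \cite{BG,BCMZ} for $\R^d$. First-passage times of a branching random walk on the Hamming cube are studied in \cite{BZ}. These estimates are tied to the particular walk, whereas we need one that is uniform in the law, the dimension and the target. The closest dimension-free statement we know is Neeman's extension \cite{Neeman} of Borell's noise stability theorem \cite{Borell}. For Gaussian steps and targets that depend only on the endpoint, it implies that half-spaces are the hardest sets to hit. That comparison is specific to the Gaussian measure.

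General targets for tree-indexed processes have been studied through capacities \cite{Evans,Lyons}; see the survey \cite{Pemantle}. These criteria leave an energy minimization problem to be solved for each target. Shift invariance enters in Furstenberg's theorem \cite{Furstenberg}, by which a closed shift-invariant set of infinite words over a finite alphabet has equal Hausdorff and box dimensions. Theorem~\ref{thm:hit} below can be viewed as a finite, quantitative counterpart with no dependence on the alphabet. For real-valued sums, cyclic shifts are classically exploited through the cycle lemma \cite{DvM}, as in \cite{McDiarmid,ABR}. That lemma selects a rotation by looking at partial sums, which a general target does not have.

We borrow three further ideas. Lemma~\ref{lem:depth} is the convexity argument behind the domination theorem of Pemantle and Peres \cite{PP}. Lemma~\ref{lem:DH} adapts the argument of Dekking and Host \cite{DH}. Lemma~\ref{lem:leader} is a form of the ``be the leader'' inequality from online learning \cite{KV}. To our knowledge, its use to bound hitting probabilities is new, as are Theorems~\ref{thm:main} and~\ref{thm:hit}.

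\subsection{Outline of the Paper}

Section~\ref{sec:prop} reduces Theorem~\ref{thm:main} to the case $A=\id$ and bounds the gain from taking many independent copies of the tree. When $A=\id$, the weight of a leaf is a symmetric function of the i.i.d.\ variables on its branch. This leads to the following problem.

Let $(\Omega,\mu)$ be a probability space. Attach i.i.d.\ labels $\omega_\tau$ with law $\mu$ to the non-root vertices, and write $\omega(\sigma)=(\omega_{\sigma|_1},\dots,\omega_{\sigma|_N})$. For a measurable set $B\subset\Omega^N$, let
\[
m(B)\coloneqq2^N\mu^{\otimes N}(B),\qquad h(B)\coloneqq\P\big(\omega(\sigma)\in B\text{ for some }\sigma\in\leaves N\big).
\]
Always $h(B)\le m(B)$, and in general $h(B)$ can be exponentially small while $m(B)$ is exponentially large. We call $B$ \emph{cyclic} if it is invariant under the shift $T(x_1,\dots,x_N)=(x_2,\dots,x_N,x_1)$. Put
\[
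g(u)\coloneqq\ln\frac{2}{1+\sqrt{1-u}}\quad(0\le u\le 1),
\qquad
\theta(p)\coloneqq\frac{2p-1}{p^2}\quad(\tfrac12<p\le1).
\]
Here $\theta(p)$ is the survival probability of Bernoulli percolation with parameter $p$ on the infinite binary tree.

\begin{theorem}\label{thm:hit}
Let $N\ge1$, let $B\subset\Omega^N$ be cyclic, and write $m=m(B)$ and $h=h(B)$. For every $\gamma\in(0,1]$ with $\gamma\ge g(h)$,
\begin{equation}\label{eq:master}
m\le\frac h\gamma\,\e^{N\gamma}.
\end{equation}
In particular,
\begin{equation}\label{eq:hit}
h\ge\frac{\ln(1+m)}{\e N}\qquad\text{and}\qquad h\ge\frac{\min(1,m)}{\e N},
\end{equation}
and for every $p\in(\frac12,1)$,
\begin{equation}\label{eq:perc}
\mu^{\otimes N}(B)\ge4p^N\quad\Longrightarrow\quad h\ge\theta(p).
\end{equation}
\end{theorem}

For instance, a branching random walk in $\R^d$ visits a Borel set $D$ at time $N$ with probability at least $\theta(p)$ as soon as a single walk ends in $D$ with probability at least $4p^N$. This holds for every $d$, every $D$ and every step distribution. The bounds are sharp even for targets invariant under all permutations of the coordinates.

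\begin{proposition}\label{prop:hitsharp}
Let $\Omega=[0,1]$ with Lebesgue measure.
\begin{enumerate}
\item[(i)] For every $N\ge1$ and $m\in(0,2^N]$, there is a permutation-invariant set $B$ with $m(B)=m$ and $h(B)\le8\ln(1+m)/N$.
\item[(ii)] For every $p\in(\frac12,1)$, there are permutation-invariant sets $B_N$, of measure $4p^N$ for all large $N$, with $h(B_N)\to\theta(p)$.
\end{enumerate}
\end{proposition}

We prove Theorem~\ref{thm:hit} in Section~\ref{sec:hit}. In Section~\ref{sec:main} we use it to show that about $N\ln N$ independent copies of the tree perform as well as independent leaves, which gives Theorem~\ref{thm:main}. Section~\ref{sec:cascade} treats cascades, and Section~\ref{sec:examples} contains the examples. Section~\ref{sec:outlook} shows that cyclic symmetry cannot be weakened to transitive symmetry and lists the constants that remain undetermined.

\section{Properties of the Free Energy}\label{sec:prop}

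In this section and in Section~\ref{sec:main}, we condition on $v$ and treat it as deterministic. Set
\[
\kappa\coloneqq\ln2+t+\Lambda .
\]
Let $Z$ be $Z_N^A$ or $Z_N^{\ind}$. Then $\E[Z]\le\e^{N\kappa}$. Also $\E|\xi(\alpha)|=2\E[\xi(\alpha)_+]\le2\e^\Lambda$. Keeping one leaf and applying Jensen's inequality to $v$ therefore bounds $\ln Z$ from below by an integrable centered variable. Hence $\ln Z$ is integrable and $0\le\E[\ln Z]\le N\kappa$, so our estimates can afterwards be averaged over $v$.

Let $G$ be an independent standard Gumbel variable, and put
\[
U^A\coloneqq\ln Z_N^A+G,\qquad U^{\ind}\coloneqq\ln Z_N^{\ind}+G.
\]
Then $N(F_N^A-F_N^{\ind})=\E[U^{\ind}]-\E[U^A]$. For any positive variable $Z$ independent of $G$,
\begin{equation}\label{eq:gumbel}
\P(\ln Z+G\le y)=\E\big[\exp(-\e^{-y}Z)\big],\qquad y\in\R.
\end{equation}

\subsection{Comparison of Covariance Functions}

We first show that moving a label away from the root can only decrease the Laplace transform of the partition function.

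\begin{lemma}\label{lem:depth}
Let $\omega^1,\dots,\omega^n$ be random elements and let $d_1,\dots,d_n\in\{1,\dots,N\}$. For each $j$, attach a copy $\omega^j_\tau$ of $\omega^j$ to every vertex $\tau$ at depth $d_j$, all copies being independent. For every measurable $\varphi$ with values in $[0,1]$, the quantity
\[
\E\Big[\prod_{\sigma\in\leaves N}\varphi\big(\omega^1_{\sigma|_{d_1}},\dots,\omega^n_{\sigma|_{d_n}}\big)\Big]
\]
is nonincreasing in each $d_j$.
\end{lemma}

\begin{proof}
We compare $d_j=k$ with $d_j=k+1$. Condition on all labels at depth at most $k$ whose type is not $j$. In both cases, the conditional expectation factorizes over the vertices $\tau$ at depth $k$. Let $\Phi_\tau(y)$ be the conditional expectation of the product over the leaves below one child of $\tau$, when the label of type $j$ seen by these leaves is fixed at $y$. This function is the same for both children. Writing $\nu$ for the law of $\omega^j$, the factor of $\tau$ is $\int\Phi_\tau^2\,\dd\nu$ if $d_j=k$, and $(\int\Phi_\tau\,\dd\nu)^2$ if $d_j=k+1$. Jensen's inequality concludes the proof.
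\end{proof}

\begin{lemma}\label{lem:compare}
If $A\le\id$, then $F_N^{\ind}(t,\EE)\le F_N^A(t,\EE)\le F_N^{\id}(t,\EE)$.
\end{lemma}

\begin{proof}
Let $0=a_0<\dots<a_r=1$ list the numbers $k/N$ and $A(k/N)$ for $0\le k\le N$. For $j=1,\dots,r$, attach independent centered Gaussians of variance $N(a_j-a_{j-1})$ at depth
\[
d_j^A\coloneqq\min\{k: A(k/N)\ge a_j\}.
\]
Along a branch, the total variance attached at depths at most $k$ is $NA(k/N)$. So the sums along the branches have the law of $H_N^A$. The same construction with the depths $d_j^{\id}$ gives $H_N^{\id}$, and $d_j^{\id}\le d_j^A$ because $A\le\id$.

Regard the fields $\xi_\tau$ as $N$ further types of labels, attached at depths $1,\dots,N$. Moving all labels to depth $N$ produces $Z_N^{\ind}$. Lemma~\ref{lem:depth} now gives, for all $s>0$,
\[
\E\big[\e^{-sZ_N^{\id}}\big]\ge\E\big[\e^{-sZ_N^A}\big]\ge\E\big[\e^{-sZ_N^{\ind}}\big].
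\]
By \eqref{eq:gumbel}, the variables $U^{\id}$, $U^A$, $U^{\ind}$ are stochastically increasing in this order.
\end{proof}

\subsection{Independent Copies}\label{sec:copies}

When $A=\id$, the CREM is a branching random walk and can be absorbed into the enrichment. Let $\eta(\alpha)=\xi(\alpha)+\sqrt{2t}\,\chi$, where $\chi$ is an independent standard Gaussian common to all $\alpha$. Then $\eta$ is centered and $2\E[\e^{\eta(\alpha)}]\le\e^\kappa$. Attach i.i.d.\ copies $\eta_\tau$ to the infinite binary tree and set
\begin{equation}\label{eq:Zn}
Z_n\coloneqq\sum_{\sigma\in\leaves n}\sum_{\alpha\in I}v_\alpha\exp\Big(\sum_{i=1}^n\eta_{\sigma|_i}(\alpha)\Big),\qquad n\ge1.
\end{equation}
Then $Z_N$ has the law of $Z_N^{\id}$.

\begin{lemma}\label{lem:DH}
Let $\ell\ge0$ be an integer, and let $V_\ell$ be the maximum of $2^\ell$ independent copies of $U^{\id}$. Then
\[
\E\big[(V_\ell-\E[U^{\id}])_+\big]\le(\ell+1)\kappa .
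\]
\end{lemma}

\begin{proof}
Jensen's inequality, applied to the last $\ell$ generations, gives
\[
\E[\ln Z_{N+\ell}]\le\E[\ln Z_N]+\ell\kappa.
\]
Let $\tilde Z$ be obtained from $Z_{N+\ell}$ by setting the labels of the first $\ell$ generations to zero. It is a sum of $2^\ell$ independent copies of $Z_N$. If $\langle\cdot\rangle$ is the Gibbs average over $(\sigma,\alpha)$ associated with $\tilde Z$, then
\[
\ln Z_{N+\ell}-\ln\tilde Z=\ln\Big\langle\exp\sum_{i=1}^\ell\eta_{\sigma|_i}(\alpha)\Big\rangle\ge\Big\langle\sum_{i=1}^\ell\eta_{\sigma|_i}(\alpha)\Big\rangle .
\]
The labels on the right are centered, bounded in $L^1$ and independent of the Gibbs weights. So the right-hand side has mean zero, and $\E[\ln\tilde Z]\le\E[\ln Z_N]+\ell\kappa$.

By \eqref{eq:gumbel}, $V_\ell$ has the law of $\ln\tilde Z+G$. Thus $\E[V_\ell]\le\E[U^{\id}]+\ell\kappa$ for every $\ell$. Finally, if $U'$ is one more independent copy of $U^{\id}$, Jensen's inequality gives
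\[
\E\big[\max(V_\ell,\E[U^{\id}])\big]\le\E[\max(V_\ell,U')]\le\E[V_{\ell+1}]\le\E[U^{\id}]+(\ell+1)\kappa .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:hit}}\label{sec:hit}

Fix a cyclic set $B$ and $\gamma\in(0,1]$ with $\gamma\ge g(h)$. If $h=0$, then $m=0$ and there is nothing to prove, so we assume $h>0$.

The function $g$ is strictly increasing. With $s=1-\sqrt{1-u}\in[u/2,u]$, we have $g(u)=-\ln(1-s/2)\in[s/2,s]$. Hence
\begin{equation}\label{eq:g}
u/4\le g(u)\le u,\qquad 0\le u\le1.
\end{equation}

We write elements of $\Omega^k$ as words and denote concatenation by juxtaposition. For a word $w$ of length $k\le N$, let $u(w)$ be the probability that a labeled binary tree of depth $N-k$ has a branch $y$ with $wy\in B$. Then $u(\varnothing)=h$, and $u=\mathbf 1_B$ on $\Omega^N$. For $k<N$, put
\[
s(w)\coloneqq\int_\Omega u(wa)\,\mu(\dd a).
\]
The two children of the root succeed independently, so $u(w)=1-(1-s(w))^2$. Therefore
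\begin{equation}\label{eq:rec}
2s(w)=u(w)\,\e^{g(u(w))}.
\end{equation}
Define a probability density with respect to $\mu$ by $\pi(a\,|\,w)\coloneqq u(wa)/s(w)$ if $s(w)>0$, and $\pi(a\,|\,w)\coloneqq1$ otherwise.

To bound $\mu^{\otimes N}(B)$, we construct a probability density on $\Omega^N$ whose average over $B$ is large. A first attempt is $\prod_n\pi(x_n\,|\,x_1\cdots x_{n-1})$. By \eqref{eq:rec}, at almost every $x\in B$ it equals
\[
\frac{2^N}{h}\exp\Big(-\sum_{n=0}^{N-1}g(u(x_1\cdots x_n))\Big),
\]
and the sum in the exponent may be too large. We therefore draw each letter given a well-chosen suffix of the past. For a word $w=w_1\cdots w_k$ with $k\le N$, define its \emph{score}
\[
L(w)\coloneqq\sum_{j=1}^k\big(g(u(w_1\cdots w_j))-\gamma\big),\qquad L(\varnothing)=0.
\]
Let $c(w)$ be the suffix of $w$ with the smallest score, the longest one in case of a tie. The empty word and $w$ itself count as suffixes, so $L(c(w))\le0$.

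\begin{lemma}\label{lem:leader}
Let $x\in\Omega^N$ and write $c_n=c(x_1\cdots x_n)$, with $c_0=\varnothing$. For $1\le n\le N-1$,
\begin{equation}\label{eq:leader}
g(u(c_n))\le\gamma+L(c_n)-L(c_{n-1})\le g(u(c_{n-1}x_n)).
\end{equation}
Consequently, $u(c_n)\le u(c_{n-1}x_n)$ for these $n$, and
\begin{equation}\label{eq:sum}
\sum_{n=0}^{N-1}g(u(c_n))\le N\gamma+L(c_{N-1}).
\end{equation}
\end{lemma}

\begin{proof}
The word $c_{n-1}x_n$ is a suffix of $x_1\cdots x_n$. Hence
\[
L(c_n)\le L(c_{n-1}x_n)=L(c_{n-1})+g(u(c_{n-1}x_n))-\gamma,
\]
which is the second inequality in \eqref{eq:leader}.

For the first one, suppose that $c_n$ is not empty. Then $c_n=wx_n$ for a suffix $w$ of $x_1\cdots x_{n-1}$, and
\[
L(c_n)=L(w)+g(u(c_n))-\gamma\ge L(c_{n-1})+g(u(c_n))-\gamma .
\]
If $c_n$ is empty, then $g(u(c_n))=g(h)\le\gamma$ and $L(c_n)=0\ge L(c_{n-1})$, so the inequality holds again.

Since $g$ is strictly increasing, \eqref{eq:leader} gives $u(c_n)\le u(c_{n-1}x_n)$. Summing the first inequality in \eqref{eq:leader} over $n$ and adding $g(u(c_0))\le\gamma$ gives \eqref{eq:sum}.
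\end{proof}

For $x\in\Omega^N$, let
\[
\lambda(x)\coloneqq L(c(x_1\cdots x_{N-1}))\in[-N,0].
\]
The next lemma compares $x$ with its shift.

\begin{lemma}\label{lem:shift}
For every $x\in B$, in the notation of Lemma~\ref{lem:leader},
\begin{equation}\label{eq:shift}
u(c_{N-1}x_N)\,\e^{-\lambda(x)}\ge\gamma+\lambda(Tx)-\lambda(x).
\end{equation}
\end{lemma}

\begin{proof}
Note that $\lambda(Tx)$ is the smallest score of a suffix of $x_2\cdots x_N$. If $c_{N-1}$ has length less than $N-1$, then $c_{N-1}x_N$ is such a suffix. By \eqref{eq:g} and $\lambda(x)\le0$,
\[
\gamma+\lambda(Tx)-\lambda(x)\le g(u(c_{N-1}x_N))\le u(c_{N-1}x_N)\,\e^{-\lambda(x)}.
\]
Otherwise $c_{N-1}x_N=x\in B$, so $u(c_{N-1}x_N)=1$. In this case \eqref{eq:shift} follows from $\e^{-\lambda(x)}\ge1-\lambda(x)$, $\gamma\le1$ and $\lambda(Tx)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}]
\textit{Step 1: A probability density.} Define
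\[
\varrho(x)\coloneqq\prod_{n=1}^N\pi(x_n\,|\,c_{n-1}),\qquad x\in\Omega^N.
\]
The word $c_{n-1}$ is a measurable function of $x_1,\dots,x_{n-1}$. Integrating successively over $x_N,\dots,x_1$ gives $\int\varrho\,\dd\mu^{\otimes N}=1$.

\textit{Step 2: Positivity.} If $u(w)=0$, then the section $\{y:wy\in B\}$ is a null set. By Fubini's theorem, for almost every $x\in B$, the function $u$ is positive on all prefixes of $x$. The shift $T$ preserves $B$ and $\mu^{\otimes N}$, and each subword $x_{i+1}\cdots x_j$ is a prefix of $T^ix$. So for almost every $x\in B$, the function $u$ is positive on all such subwords.

\textit{Step 3: A pointwise bound.} For these $x$, \eqref{eq:rec} yields
\[
\varrho(x)=2^N\,\frac{u(c_{N-1}x_N)}{h}\ \prod_{n=1}^{N-1}\frac{u(c_{n-1}x_n)}{u(c_n)}\ \exp\Big(-\sum_{n=0}^{N-1}g(u(c_n))\Big).
\]
By Lemma~\ref{lem:leader}, each ratio in the product is at least one, and the sum is at most $N\gamma+\lambda(x)$. With Lemma~\ref{lem:shift}, we obtain
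\[
\varrho(x)\ge\frac{2^N\e^{-N\gamma}}{h}\,u(c_{N-1}x_N)\,\e^{-\lambda(x)}\ge\frac{2^N\e^{-N\gamma}}{h}\big(\gamma+\lambda(Tx)-\lambda(x)\big).
\]

\textit{Step 4: Integration.} Since $B$ is cyclic and $\lambda$ is bounded, $\lambda\circ T-\lambda$ has integral zero over $B$. Therefore
\[
1\ge\int_B\varrho\,\dd\mu^{\otimes N}\ge\frac{\gamma\,\e^{-N\gamma}}{h}\,m,
\]
which is \eqref{eq:master}.

\textit{Step 5: Choice of $\gamma$.} Taking $\gamma=g(h)$ and using \eqref{eq:g} gives
\begin{equation}\label{eq:four}
m\le4\e^{Ng(h)}.
\end{equation}
If $m\ge4(2p)^N$, then $g(h)\ge\ln(2p)=g(\theta(p))$. This proves \eqref{eq:perc}.

If $g(h)\le1/N$, then taking $\gamma=1/N$ gives $m\le\e Nh$, which implies both bounds in \eqref{eq:hit}. If $g(h)>1/N$, then $Nh>1$, so the second bound in \eqref{eq:hit} holds. Moreover, \eqref{eq:four} gives $1+m\le5\e^{Nh}$. Hence $\ln(1+m)\le(1+\ln5)Nh\le\e Nh$.
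\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first transfer Theorem~\ref{thm:hit} from sets to partition functions.

\begin{lemma}\label{lem:tail}
For every $y\in\R$, we have $\P(U^{\ind}>y)\le\e N\,\P(U^{\id}>y)$.
\end{lemma}

\begin{proof}
Label each vertex by a pair $(\eta_\tau,b_\tau)\in\R^I\times[0,1)$, where $\eta_\tau$ is as in Section~\ref{sec:copies} and $b_\tau$ is an independent uniform variable. For $x\in(\R^I)^N$, let
\[
f(x)\coloneqq1-\exp\Big(-\e^{-y}\sum_{\alpha\in I}v_\alpha\,\e^{x_1(\alpha)+\dots+x_N(\alpha)}\Big).
\]
Let $B$ be the set of sequences $(x_i,b_i)_{i\le N}$ for which the fractional part of $b_1+\dots+b_N$ is less than $f(x)$. This set is cyclic.

Every leaf has its own last label $b_\sigma$. So the fractional parts along the $2^N$ branches are i.i.d.\ uniform, and they are independent of the $\eta$'s. By \eqref{eq:Zn} and \eqref{eq:gumbel},
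\[
h(B)=1-\E\big[\exp(-\e^{-y}Z_N)\big]=\P(U^{\id}>y).
\]
Likewise,
\[
\P(U^{\ind}>y)=1-\big(1-2^{-N}m(B)\big)^{2^N}\le\min(1,m(B)).
\]
The claim now follows from \eqref{eq:hit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:compare}, it suffices to prove the upper bound for $A=\id$. Let $\ell$ be the smallest integer with $2^\ell\ge\e N\ln N$. Fix $y\in\R$ and write $r=\P(U^{\ind}>y)$. By Lemma~\ref{lem:tail} and the concavity of $r\mapsto1-N^{-r}$ on $[0,1]$,
\[
\P(V_\ell>y)\ge1-\exp\Big(-\frac{2^\ell r}{\e N}\Big)\ge1-N^{-r}\ge\frac{N-1}{N}\,r.
\]
Integrate over $y>\E[U^{\id}]$ and apply Lemma~\ref{lem:DH}. This gives
\[
N\big(F_N^{\id}-F_N^{\ind}\big)\le\E\big[(U^{\ind}-\E[U^{\id}])_+\big]\le\frac{N}{N-1}\,(\ell+1)\kappa .
\]
Since $2^{\ell+1}\le4\e N\ln N\le11N\ln N$ and $\kappa=\ln2+t+\Lambda$, we obtain \eqref{eq:main}.
\end{proof}

\section{Proof of Corollary~\ref{cor:cascade}}\label{sec:cascade}

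By Theorem~\ref{thm:main}, we only need to treat independent leaves. We follow the use of subadditivity and Jensen's inequality in \cite[Section~4]{AHK}. In place of the shape theorem, the classical REM computation now suffices.

\begin{lemma}\label{lem:REM}
Let $X$ and $X'$ be random variables with all exponential moments, and let $\rho\in[0,1]$. Put
\[
K(z)=\rho\ln\E[\e^{zX}]+(1-\rho)\ln\E[\e^{zX'}],\qquad R(z)=zK'(z)-K(z).
\]
Let $S_1,\dots,S_{2^N}$ be independent, each a sum of $\lfloor\rho N\rfloor$ copies of $X$ and $N-\lfloor\rho N\rfloor$ copies of $X'$, all independent.
\begin{enumerate}
\item[(a)] If $z>0$ and $R(z)=\ln2$, then $\liminf\frac1N\E[\max_jS_j]\ge(\ln2+K(z))/z$.
\item[(b)] If $R(1)\le\ln2$, then $\liminf\frac1N\E[\ln\sum_j\e^{S_j}]\ge\ln2+K(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (b), set $z=1$. The function $R$ is analytic and nondecreasing on $[0,\infty)$, with $R(0)=0$. It is thus either zero or strictly increasing, so $R(z')<\ln2$ for $0<z'<z$.

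Under the law tilted by $\e^{z'S_1}$, the ratio $S_1/N$ converges in probability to $K'(z')$. Hence, for every $\varepsilon>0$,
\[
\P\big(S_1\ge N(K'(z')-\varepsilon)\big)\ge\e^{-NR(z')-o(N)}.
\]
The number of $j$ with $S_j\ge N(K'(z')-\varepsilon)$ is binomial with mean at least $\e^{N(\ln2-R(z'))-o(N)}$. It exceeds half its mean with probability tending to one. On the exceptional event, we bound both $\max_jS_j$ and $\ln\sum_j\e^{S_j}$ from below by $S_1$, which contributes $o(N)$ by the Cauchy--Schwarz inequality. The two lower limits are therefore at least $K'(z')$ and $K'(z')+\ln2-R(z')$, respectively. Let $z'\uparrow z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cascade}]
The Gaussian term can be absorbed into the mark $\omega_\varnothing$. This adds an independent centered Gaussian of variance $2t$ to every $X_k$, and it adds $zt$ to $P(z)$. So we may assume $t=0$, and we must show that $\frac1N\E[\ln Z_N^{\ind}]\to\inf P$.

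\textit{Step 1: Averaging over the cascade.} We use the following identity \cite[Theorem~5.25]{DM}. Let $\Phi_M$ be a function of i.i.d.\ marks $\omega^0,\dots,\omega^M$ with $\E[\e^{|\Phi_M|}]<\infty$. Let $\FF_k$ be generated by $\omega^0,\dots,\omega^k$, and define
\[
\Phi_{k-1}=\frac1{\zeta_k}\ln\E\big[\e^{\zeta_k\Phi_k}\,\big|\,\FF_{k-1}\big],\qquad k=M,\dots,1.
\]
If the vertices of the cascade carry independent marks with the same law, then
\[
\E\Big[\ln\sum_{\alpha\in\N^M} v_\alpha\,\e^{\Phi_M(\omega_\varnothing,\omega_{\alpha|_1},\dots,\omega_{\alpha|_M})}\Big]=\E[\Phi_0].
\]
We take each mark to be an array $\omega^k=(\omega^k_{\sigma,i})$ of independent uniform variables, indexed by $\sigma\in\leaves N$ and $i\le N$. Set
\[
S^k_\sigma\coloneqq\sum_{i=1}^NX_k(\omega^0_{\sigma,i},\dots,\omega^k_{\sigma,i}),\qquad\Phi_M\coloneqq\ln\sum_\sigma\e^{S^M_\sigma}.
\]
Then $\E[\ln Z_N^{\ind}]=\E[\Phi_0]$. By Jensen's inequality, every $X_k$ has all exponential moments. By independence,
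\begin{equation}\label{eq:Sk}
\E\big[\e^{\zeta_kS^k_\sigma}\,\big|\,\FF_{k-1}\big]=\e^{\zeta_kS^{k-1}_\sigma}.
\end{equation}
Downward induction on $k$, using \eqref{eq:Sk} and the subadditivity of $x\mapsto x^a$ for $0<a\le1$, gives
\begin{equation}\label{eq:Phik}
\max_\sigma S^k_\sigma\le\Phi_k\le\frac1{\zeta_{k+1}}\ln\sum_\sigma\e^{\zeta_{k+1}S^k_\sigma},\qquad k=0,\dots,M.
\end{equation}

\textit{Step 2: Upper bound.} Let $z>0$ lie in $[\zeta_k,\zeta_{k+1}]$. By \eqref{eq:Phik} and subadditivity, $\e^{z\Phi_k}\le\sum_\sigma\e^{zS^k_\sigma}$. For $1\le j\le k$, we have $\zeta_j\le z$, so Jensen's inequality gives $\E[\e^{z\Phi_{j-1}}]\le\E[\e^{z\Phi_j}]$. Hence
\[
\E[\Phi_0]\le\frac1z\ln\E[\e^{z\Phi_k}]\le NP(z).
\]

\textit{Step 3: Lower bound.} Jensen's inequality gives $\E[\Phi_0]\ge\E[\Phi_k]$ for all $k$. Let $K_k(z)=\ln\E[\e^{zX_k}]$ and $R_k(z)=zK_k'(z)-K_k(z)$. On the $k$th interval,
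\[
P'(z)=\frac{R_k(z)-\ln2}{z^2}.
\]
The function $P$ is continuous and tends to infinity at $0$, so it has a minimizer $z\in(0,1]$. There are three cases.
\begin{enumerate}
\item If $z=1$, then $R_M(1)\le\ln2$. Apply Lemma~\ref{lem:REM}(b) to $\Phi_M$.
\item If $z\in(\zeta_k,\zeta_{k+1})$, then $R_k(z)=\ln2$. Apply Lemma~\ref{lem:REM}(a) to the lower bound in \eqref{eq:Phik}.
\item If $z=\zeta_k$ with $1\le k\le M$, then $R_{k-1}(z)\le\ln2\le R_k(z)$. Choose $\rho\in[0,1]$ with $\rho R_k(z)+(1-\rho)R_{k-1}(z)=\ln2$. Let $\GG$ be generated by $\FF_{k-1}$ and the variables $\omega^k_{\sigma,i}$ with $i\le\rho N$. By Jensen's inequality and \eqref{eq:Phik},
\[
\E[\Phi_{k-1}]\ge\E\Big[\frac1z\ln\E\big[\e^{z\Phi_k}\,\big|\,\GG\big]\Big]\ge\E\Big[\max_\sigma\tilde S_\sigma\Big],
\]
where $\tilde S_\sigma$ consists of the first $\lfloor\rho N\rfloor$ terms of $S^k_\sigma$ and the remaining terms of $S^{k-1}_\sigma$. Apply Lemma~\ref{lem:REM}(a), noting that $K_{k-1}(z)=K_k(z)$.
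\end{enumerate}
In each case, $\liminf\frac1N\E[\Phi_0]\ge P(z)$, which matches Step~2.
\end{proof}

\section{Proofs of Propositions~\ref{prop:sharp} and~\ref{prop:hitsharp}}\label{sec:examples}

\subsection{Proof of Proposition~\ref{prop:sharp}}

The first two examples use the fact that the tree carries fewer than $2^{N+1}$ labels, while the independent model carries $N2^N$. Let $N$ be large, let $t=0$ and $|I|=1$, and set
\[
b=\ln\ln N,\qquad\varepsilon=\frac{b}{N2^N},\qquad\xi=J(\delta-\varepsilon).
\]
Here $\delta$ is a Bernoulli variable with mean $\varepsilon$, and $J\ge N\ln2$ is chosen below. Since $t=0$, the function $A$ plays no role. The centering multiplies both partition functions by the same constant, so we omit it when comparing them.

On the tree, $\ln Z_N^A\le N\ln2+J\sum_\tau\delta_\tau$, and $\E[\sum_\tau\delta_\tau]\le2b/N$. In the independent model, always $\ln Z_N^{\ind}\ge N\ln2$. With probability at least $1-\e^{-b}$, one of its Bernoulli variables equals one, and then $\ln Z_N^{\ind}\ge J$. Therefore
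\begin{equation}\label{eq:gap}
N\Delta_N^A(0,\EE_N)\ge(1-\e^{-b})(J-N\ln2)-\frac{2bJ}{N}.
\end{equation}

\textit{Part (i).} Take $J=N\ln2+\ln(N/b^2)$. Then $\Lambda(\EE_N)\le\varepsilon\e^J=1/b\to0$, and the right-hand side of \eqref{eq:gap} is $(1-o(1))\ln N$. Theorem~\ref{thm:main} gives the matching upper bound.

\textit{Part (ii).} Take $J=\beta^{-1}N\ln2$. Then $1\le\E[\e^{\beta|\xi|}]\le\e^{\beta J\varepsilon}+b/N\to1$, and the claim follows from \eqref{eq:gap}.

\textit{Part (iii).} Let $a=A(x)>x$ and $k=\lceil xN\rceil$. By right-continuity, $A(k/N)\to a$. As in the proof of Lemma~\ref{lem:compare}, we can write $H_N^A=H'+H''$ with $H'$ and $H''$ independent, where $H'$ depends only on $\sigma|_k$ and has variance $NA(k/N)$. For $s\in(0,1)$,
\[
\max_\sigma H_N^A(\sigma)\le s\max_\sigma H'(\sigma)+\max_\sigma\big((1-s)H'(\sigma)+H''(\sigma)\big).
\]
The expected maximum of $n$ centered Gaussians of variance $V$ is at most $\sqrt{2V\ln n}$. Hence
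\[
\limsup_{N\to\infty}\frac1N\E\Big[\max_\sigma H_N^A(\sigma)\Big]\le r(s)\sqrt{2\ln2},
\qquad r(s)\coloneqq s\sqrt{xa}+\sqrt{(1-s)^2a+1-a}.
\]
Since $r(0)=1$ and $r'(0)=\sqrt{xa}-a<0$, we can fix $s$ with $r(s)<1$. Applying Jensen's inequality to the fields $\xi_\tau$, we get
\[
\limsup_{N\to\infty}\frac1N\E[\ln Z_N^A]\le\Lambda_0+\ln2+2r(s)\sqrt{t\ln2}.
\]
In $Z_N^{\ind}$, keep only the summand with the largest Gaussian term. The logarithm of its remaining factor has nonnegative mean, by Jensen's inequality. So $\liminf\frac1N\E[\ln Z_N^{\ind}]\ge2\sqrt{t\ln2}$. This proves (iii) with $c_A=2(1-r(s))\sqrt{\ln2}$. \qed

\subsection{Proof of Proposition~\ref{prop:hitsharp}}

\textit{Part (i).} If $m\le1$, let $B=\{x:\min_ix_i\le\varepsilon\}$, where $(1-\varepsilon)^N=1-m2^{-N}$. Then $m(B)=m$ and $N\varepsilon\le-\ln(1-m2^{-N})\le2m2^{-N}$. A union bound over the vertices gives
\[
h(B)\le2^{N+1}\varepsilon\le\frac{4m}{N}\le\frac{8\ln(1+m)}{N}.
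\]

If $m>1$, let $r=m^{1/N}\in(1,2]$ and $B=[0,r/2]^N$. Let $h_n$ be the probability that percolation with parameter $r/2$ reaches depth $n$. Then $h_{n+1}=rh_n(1-rh_n/4)$, so $1/h_{n+1}\ge1/(rh_n)+1/4$. Hence
\[
\frac1{h(B)}=\frac1{h_N}\ge\frac14\sum_{k=0}^{N-1}r^{-k}=\frac{1-1/m}{4(1-1/r)}\ge\frac{N(1-1/m)}{4\ln m}.
\]
The claim follows from $\frac{\ln m}{1-1/m}\le1+\ln m\le\ln(4m)\le2\ln(1+m)$.

\textit{Part (ii).} Let $B_N=[0,4^{1/N}p]^N$ for large $N$. Comparison with percolation at any parameter $p'\in(p,1)$ gives $\limsup h(B_N)\le\theta(p')$. Let $p'\downarrow p$ and use \eqref{eq:perc}. \qed

\section{Outlook}\label{sec:outlook}

\subsection{Weakening the Cyclic Symmetry}

One might expect Theorem~\ref{thm:hit} to hold whenever all coordinates play the same role in $B$. This is false, even on the exponential scale.

\begin{proposition}
For $N=4n$, there is a set $B\subset[0,1]^N$, invariant under a transitive group of permutations of the coordinates, with $m(B)\ge\e^{n/5}$ and $h(B)\le4\e^{-n/20}$.
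\end{proposition}

\begin{proof}
Let $(b_1,b_2,b_3,b_4)=(9,-3,-7,5)$ and $C_j=[0,\frac12\e^{b_j/20}]^n\subset[0,1]^n$. Let $B$ be the union of the products $C_i\times C_j\times C_k\times C_l$ over the four orders
\[
(i,j,k,l)\in\{(1,2,3,4),\ (2,1,4,3),\ (3,4,1,2),\ (4,3,2,1)\}.
\]
The set $B$ is invariant under permutations within the four blocks and under the Klein four-group acting on the blocks. Together these act transitively on the coordinates. Since $\sum_jb_j=4$, we have $m(B)\ge\e^{n/5}$.

Each of the four orders has an initial segment on which the $b$'s sum to at most $-1$. The sums are $9-3-7$, $-3$, $-7$ and $5-7$, respectively. For each order, the expected number of vertices at the end of this segment whose labels satisfy the constraints so far is at most $\e^{-n/20}$. Markov's inequality and a union bound conclude the proof.
\end{proof}

\subsection{The Remaining Constants}

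Proposition~\ref{prop:sharp}(i) shows that the coefficient of $\ln N/N$ in \eqref{eq:main} is exact in the limit $t+\Lambda\to0$. We have not determined the best coefficient for a fixed positive value of $t+\Lambda$. We also do not know whether the factor $4$ in \eqref{eq:perc} can be replaced by $1$.

\end{document}
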